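# On the Limits of One-Stage Policy Improvement in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-stage framework PSIF-1S of Liu and Jing trains a root policy to reselect options at every frame and pays each option the root's value on exit. Its guarantees concern one node with all other node policies fixed. We determine what remains when the nodes are trained together. The deployed return of a solution is at least the semi-Markov optimum, and no better guarantee holds: at horizon $H$ it can be at most $3$ where changing only the deployment earns $H$. Although all nodes share one reward, the option's advantages can be any affine function of its own policy, up to scale. Consequently, deterministic solutions may not exist, gradient training may never converge, and identifying a solution may take exponentially many episodes. Finally, we locate the accuracy at which the joint equations become intractable. With learned termination and a small deliberation term $\delta$, accuracy $\delta H$ is attainable in polynomial time, while accuracy $(1-o(1))\delta H$ is PPAD-hard. A corresponding threshold holds for fixed termination. All lower bounds use two levels, two options and three actions.

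## 1 Introduction

A hierarchy can run each option until it terminates, which is Semi-Markov Execution (SME), or reselect at every frame, which is Markov Execution (ME). Liu and Jing (2026) separate the resulting losses through the ordering $J_{\mathcal A}\ge J_{\mathcal B}\ge J_{\mathcal C}$. Training and deploying with SME gives $J_{\mathcal C}$. Switching the deployment to ME, their framework ESIF, gives $J_{\mathcal B}$. Retraining the root for ME gives $J_{\mathcal A}$. Their two-stage framework PSIF-2S freezes the options before this retraining, whereas PSIF-1S lets all nodes learn throughout.

Their improvement, uniqueness and ordering theorems hold every node policy but one fixed. PSIF-1S removes this restriction, and its exit reward closes a loop: the options determine the root's value, which defines the options' objectives. Since all nodes collect the same reward, one might expect the theorems to extend. We show that they do not, and we measure how much is lost.

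This paper makes three contributions.

**We first find the exact return guarantee of joint training.** It is $J_{\mathcal C}$. PSIF-1S can forfeit essentially all of the gain that ESIF obtains without retraining.

**We next show that the joint equations contain arbitrary affine games.** This gives unconditional obstructions to deterministic solutions, to convergence, and to learning a solution from polynomially many episodes.

**We then prove a tight accuracy threshold.** Two simple rules give approximate solutions, and improving on them is PPAD-hard. For the termination update used in Liu and Jing's Fourrooms experiments, the bounds match in the leading constant.

**Setting.** The environment is a finite MDP with kernel $T$, rewards $R\in[0,1]$, initial state $s_0$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. An option $\omega$ has an action set $\mathcal A_\omega$ (its child-task set), a policy $\pi_\omega$ and a termination function $\beta_\omega$. Every action belongs to some option. In all our lower bounds, one option has actions $\{0,1\}$ and a second has the single action $\star$. Appendix B contains the complete proofs.

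## 2 A theory of joint training with decoupled targets

**Upper and lower values.** For given $\pi$ and $\beta$, the PSIF-1S critic updates have a unique fixed point:

$$
\begin{aligned}
V^{hi}(s,\omega)&=\mathbb E_{a\sim\pi_\omega(s)}\big[R(s,a)+\gamma\,\mathbb E_{s'\sim T(s,a)}U(s')\big],\qquad U(s)=\max_\omega V^{hi}(s,\omega),\\
V^{lo}(s,\omega,a)&=R(s,a)+\gamma\,\mathbb E_{s'\sim T(s,a)}\big[(1-\beta_\omega(s'))V^{lo}(s',\omega)+\beta_\omega(s')U(s')\big],\\
V^{lo}(s,\omega)&=\mathbb E_{a\sim\pi_\omega(s)}V^{lo}(s,\omega,a).
\end{aligned}
$$

The root is greedy for $V^{hi}$ and is deployed with ME, so its return is $J_{1S}=U(s_0)$.

**Solutions.** Call $\pi$ an *$\eta$-solution* if, for all $s$ and $\omega$,

$$
\pi_\omega(a\mid s)>0\quad\Longrightarrow\quad V^{lo}(s,\omega,a)\ge\max_{a'\in\mathcal A_\omega}V^{lo}(s,\omega,a')-\eta .
$$

An *exact solution* has $\eta=0$. Every node is then optimal for its own target, which is the intended output of PSIF-1S.

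**Fixed and learned termination.** Under *fixed termination*, $\beta\equiv b$, and we write

$$
\lambda=\gamma(1-b),\qquad \rho=\frac{\gamma b}{1-\lambda}.
$$

Here $\lambda$ is the discounted probability of continuing, and $\rho$ is the expected discount at the option's exit.

Under *learned termination*, $\beta$ follows Liu and Jing's Fourrooms update with deliberation term $\delta$. Put $G(s,\omega)=U(s)-V^{hi}(s,\omega)$. That update raises $\beta$ where $G>\delta$ and lowers it where $G<\delta$. A solution is then a pair $(\pi,\beta)$ that also satisfies

$$
G(s,\omega)>\delta\Rightarrow\beta_\omega(s)=1,\qquad G(s,\omega)<\delta\Rightarrow\beta_\omega(s)=0. \tag{1}
$$

All values are continuous in $(\pi,\beta)$, so Kakutani's theorem gives an exact solution in both settings.

**The return guarantee.** From here on, $J_{\mathcal C}$ is the best SME return over all root and option policies. We write $J_{\mathcal B}$ for the ME return of that SME-optimal hierarchy.

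**Theorem 2.1 (Exact Return Guarantee).** *For any termination functions, every $\eta$-solution satisfies $J_{1S}\ge J_{\mathcal C}-\eta H$. Conversely, for all $\gamma,b\in(0,1)$ and $\varepsilon\in(0,b]$, there is a six-state instance with fixed termination in which every exact solution satisfies*

$$
J_{1S}\le J_{\mathcal C}+\varepsilon H,\qquad\text{while}\qquad J_{\mathcal C}=(1-\lambda)H,\qquad J_{\mathcal B}=H .
$$

With $b=\varepsilon=1/H$, PSIF-1S earns at most $3$, while ESIF and PSIF-2S earn $H$. The root is optimal for the options it receives, as Liu and Jing prove. The loss comes from the options that its exit reward produces.

**The game inside the equations.** The root values a state under ME, whereas an option values it under its own continued control. These two valuations can be manipulated independently.

**Theorem 2.2 (Affine Realization).** *Let $\gamma,b\in(0,1)$ and $\kappa=\gamma\lambda^2\rho H/8$. Let $c\in\mathbb R^n$ and $W\in\mathbb R^{n\times n}$ satisfy $|c_i|+\sum_j|W_{ij}|\le1$ for every $i$. There is an instance with fixed termination and $6n+5$ states in which actions $0$ and $1$ differ only at $s_1,\dots,s_n$, and for every option policy,*

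$$
\Delta_i(x):=V^{lo}(s_i,\omega,1)-V^{lo}(s_i,\omega,0)=\kappa\,(c+Wx)_i,\qquad x_j=\pi_\omega(1\mid s_j).
$$

*For $0<\delta\le1/2$, an instance with $O(n)$ states satisfies the same identity, with $\delta\kappa/2$ in place of $\kappa$, whenever $\beta$ obeys (1).*

In particular, the equilibria of any two-action polymatrix game are exactly the solutions of some instance. We state two consequences for fixed termination. Both hold for all $\gamma,b\in(0,1)$.

**Corollary 2.3 (Nonconvergence).** *There is a 23-state instance with no deterministic $\eta$-solution for $\eta<\kappa/3$. On this instance, consider any flow $\dot x_i=h_i(x)\Delta_i(x)$ on $[0,1]^3$, where $h_i$ is $C^1$, is positive for $0<x_i<1$, and vanishes for $x_i\in\{0,1\}$. From almost every initial policy, $x(t)$ has no limit.*

This covers softmax policy gradient and natural policy gradient with exact critics and any smooth positive state weighting.

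**Corollary 2.4 (Exponential Sample Complexity).** *For every $n\ge2$, there are two instances with $6n+5$ states such that, for $\eta<\kappa/3$, all $\eta$-solutions have $J_{1S}=H$ in one and $J_{1S}\le(1-\lambda/2)H$ in the other. Suppose a learner observes episodes started at $s_0$ and, in both instances, identifies the solution's action at $s_0$ with probability at least $2/3$. Then it needs at least $3^{n-2}$ episodes.*

Each node's Bellman operator is a contraction, so with the other nodes fixed, a distant change has an exponentially small effect on its value. Under joint training, a distant change can move the deployed return by a constant fraction of $H$.

## 3 The accuracy threshold

**Two rules that ignore the loop.** One rule makes each option greedy for the optimal action values of the flat MDP. The other optimizes each option with zero exit reward.

**Theorem 3.1 (Attainable Accuracy).** *An $\eta$-solution can be computed in polynomial time for $\eta=\min(\lambda,\rho)H$ under fixed termination, and for $\eta=\delta H$ under learned termination.*

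The equations are therefore exactly solvable in polynomial time at $b=0$, at $b=1$ and at $\delta=0$. Away from these endpoints, the two rules are essentially optimal.

**Theorem 3.2 (Matching Hardness).** *Fix rational $\theta\in(0,1/2]$ and $\gamma$ with $H\ge100/\theta^2$. Finding an $\eta$-solution is PPAD-hard in each of the following cases.*

*(a) Termination is fixed at a rational $b\in(0,1)$, and*

$$
\eta\le(1-\theta)\,H\Big(\frac1\lambda+\frac{70}{\theta\rho}\Big)^{-1}.
$$

*(b) Termination is learned with a rational $\delta\in(0,\theta/100]$, and $\eta\le(1-2\theta)\,\delta H$.*

Taking $\theta=1/2$ in (a) matches Theorem 3.1 within an absolute constant, for every $b$ and every $H\ge400$. If $\lambda\le\theta^2/100$, the bound in (a) is at least $(1-2\theta)\lambda H$.

| Termination | Polynomial time | PPAD-hard |
|---|---|---|
| Fixed, any $b$, $H\ge400$ | $\min(\lambda,\rho)H$ | $\min(\lambda,\rho)H/282$ |
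| Fixed, $b\to1$, $H\to\infty$ | $\lambda H$ | $(1-o(1))\lambda H$ |
| Learned, $\delta\to0$, $H\to\infty$ | $\delta H$ | $(1-o(1))\delta H$ |

**Why the constant is sharp.** When the tolerance is just below the option's largest possible misvaluation, a single state can force only a tiny loss. The proof arranges such states in a staircase, where the losses accumulate until they exceed the tolerance many times over. A large loss at the staircase's input switches all of them off. This inverter is enough to simulate a circuit.

## 4 Summary and future work

The assumption that the other node policies are fixed cannot be removed from Liu and Jing's theory. Under joint training, $J_{\mathcal C}$ is the best general return guarantee, and convergence can fail. Unless PPAD has polynomial-time algorithms, the accuracy of Theorem 3.1 is essentially the best attainable.

The difficulty comes from mixing two execution modes in one target. Replacing the exit reward $U$ by $\max_\omega V^{lo}$ gives an ordinary MDP on state–option pairs. Setting $\beta\equiv1$ in the lower target gives the flat MDP.

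**Scope.** These are worst-case results about the solutions that PSIF-1S seeks. Finding a good flat policy in our instances is easy. The constructions use options with different action sets, as task trees allow. If some option can take every action, then $J_{\mathcal C}$ is already the flat optimum, and there is no gap to close. Our results do not conflict with the finite-budget gains that Liu and Jing report. Appendix A discusses earlier work.

**Future work.** The leading constant for fixed $b$ away from $1$ remains open. So does the threshold for a weaker notion of solution that averages the error over visited states.

## A Extended related work

**Decoupled execution.** Sutton et al. (1999) prove that interruption improves fixed options. Harutyunyan et al. (2018) separate behavior and target termination and prove convergence for a given option set. Liu and Jing (2026) combine such a separation with the option learning of Bacon et al. (2017). Deliberation costs are due to Harb et al. (2018). Dietterich (2000) shows that optimal subtasks can form a suboptimal hierarchy when they ignore their caller's value. In Theorem 2.1, the loss occurs even though the option is paid that value. We know of no earlier analysis of the joint PSIF-1S equations.

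**Equilibrium complexity.** Daskalakis et al. (2022) and Jin et al. (2022) prove PPAD-hardness for stochastic games whose players have different rewards. Hansen and Nie (2025) obtain an explicit constant, about $6\times10^{-4}$, from the Pure-Circuit problem of Deligkas et al. (2022). We follow these works in representing gates by states. Here there is a single reward, the disagreement arises from termination, and the lower bound has a matching algorithm.

**Cycles and inconsistent preferences.** Zinkevich et al. (2005) give turn-based games without deterministic stationary equilibria. The ring in Corollary 2.3 is the game of Jordan (1993), and its instability argument follows Hart and Mas-Colell (2003). Our contribution there is its exact realization in a hierarchy. An option in PSIF-1S also resembles a time-inconsistent planner (Bayraktar et al., 2023; Gan et al., 2023). The accumulation of small biases in our staircase is borrowed from procrastination examples (Kleinberg and Oren, 2014).

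## B Formalization and theoretical proof

### B.1 Building blocks

Let $\omega$ be the option with actions $\{0,1\}$. An action has *cost* $w$ if its reward is $1-w$. Define

$$
u=1-\frac UH,\qquad \ell=1-\frac{V^{lo}(\cdot,\omega)}H,\qquad q(s,a)=1-\frac{V^{lo}(s,\omega,a)}H,\qquad y=\gamma\big[(1-\beta_\omega)\ell+\beta_\omega u\big].
$$

We identify a state with its point mass and write $\mu(f)$ for the integral of $f$ against a signed measure $\mu$. An action with cost $w$ and next-state law $\mu$ has $q=(1-\gamma)w+\mu(y)$. In the root's equation it contributes $(1-\gamma)w+\gamma\mu(u)$.

An action is *forced* if its $q$ is smaller than that of the other action by more than $\eta/H$. Every $\eta$-solution plays a forced action with probability one.

Our instances use three kinds of states.

- A **sink** $\langle w\rangle$ is absorbing, and every action costs $w$. There $u=\ell=w$ and $y=\gamma w$.
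- At a **fork**, actions $0,1$ cost nothing and have laws $\mu^0,\mu^1$. Action $\star$ costs $1$ and leads to $\langle1\rangle$. There $q(s,a)=\mu^a(y)$ and $u(s)=\gamma\sum_a\pi_\omega(a\mid s)\mu^a(u)$.
- In a **room** $[X,k,w]$, action $\star$ costs nothing and has law $X$. Actions $0,1$ both cost $w$, stay with probability $k$, and otherwise lead to $\langle w\rangle$.

**Lemma B.1.** *Let $r=[X,k,w]$ and $\beta=\beta_\omega(r)$. Then*

$$
u(r)=\min\{\gamma X(u),w\},\qquad G(r,\omega)=H(1-\gamma k)\big(w-u(r)\big),
$$

$$
y(r)=\alpha\,u(r)+(\gamma-\alpha)\,w,\qquad\text{where }\ \alpha=\frac{\gamma\beta}{1-k\gamma(1-\beta)}\in[0,\gamma].
$$

**Proof.** The root's equation is $u(r)=\min\{\gamma X(u),\,(1-\gamma k)w+\gamma k\,u(r)\}$. This gives the first formula. The second is $H$ times the difference between the second entry of the minimum and $u(r)$. For the third, substitute $\ell(r)=(1-\gamma k)w+k\,y(r)$ into the definition of $y(r)$ and solve. ∎

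Under fixed termination, $k=0,\lambda,1$ give $\alpha=\gamma b,\ \rho/(1+\lambda),\ \rho$ respectively. For any $k$, $\beta=0$ gives $\alpha=0$, and $\beta=1$ gives $\alpha=\gamma$.

**Lemma B.2.** *In every instance, $0\le V^{lo}(s,\omega')\le U(s)\le H$ for every option $\omega'$.*

**Proof.** With the exit reward held at $U$, the evaluation operator for $V^{lo}(\cdot,\omega')$ is a monotone contraction. It maps $U$ to $V^{hi}(\cdot,\omega')\le U$, so its fixed point is at most $U$. The outer bounds follow from $R\in[0,1]$. ∎

### B.2 Proof of Theorem 2.1

**Step 1: The guarantee.** The jointly optimal SME value $V^{SME}$ is the fixed point of the monotone $\gamma$-contraction

$$
(\mathcal FV)(s,\omega')=\max_{a\in\mathcal A_{\omega'}}\Big\{R(s,a)+\gamma\,\mathbb E_{s'}\big[(1-\beta_{\omega'}(s'))V(s',\omega')+\beta_{\omega'}(s')\max_{\omega''}V(s',\omega'')\big]\Big\}.
$$

By Lemma B.2, an $\eta$-solution satisfies $V^{lo}\ge\mathcal FV^{lo}-\eta$. Iterating gives $V^{lo}\ge V^{SME}-\eta H$. Hence $U(s_0)\ge\max_{\omega'}V^{lo}(s_0,\omega')\ge J_{\mathcal C}-\eta H$.

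**Step 2: Tightness.** Let $r=[\langle0\rangle,0,1]$, and let $d$ be a fork whose actions $0,1$ both lead to $r$. Put

$$
v=\lambda-\frac{\varepsilon\lambda(\gamma+\lambda)}2,\qquad w=\frac v{\gamma(1-\varepsilon)}.
$$

Since $\varepsilon\le b$, we have $w\in[0,1]$. The initial state is a fork with $\mu^0=r$ and $\mu^1=(1-\varepsilon)\langle w\rangle+\varepsilon d$.

We have $u(r)=u(d)=0$, $\ell(d)=y(r)=\lambda$ and $y(d)=\lambda^2$. Under optimal SME play, entering $r$ also costs $\lambda$, because $\omega$ must terminate there for the root to play $\star$. Entering $d$ costs $\gamma\lambda$. The normalized costs at $s_0$ are therefore as follows.

| Action | SME optimum | PSIF-1S lower value | ME deployment |
|---|---|---|---|
| $0$ | $\lambda$ | $\lambda$ | $0$ |
| $1$ | $v+\varepsilon\gamma\lambda>\lambda$ | $v+\varepsilon\lambda^2<\lambda$ | $v$ |

The SME-optimal hierarchy takes action $0$ at $s_0$ and selects $\star$ at $r$. Thus $J_{\mathcal C}=(1-\lambda)H$ and $J_{\mathcal B}=H$. Every exact PSIF-1S solution takes action $1$, so $J_{1S}=(1-v)H\le J_{\mathcal C}+\varepsilon H$. ∎

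### B.3 Proof of Theorem 2.2 and its corollaries

**Step 1: Separating the two valuations.** Take sinks $\langle0\rangle,\langle1-b\rangle,\langle1\rangle$ and forks $s_i,s_i'$ for $i\le n$. For $z=\langle0\rangle$ and for each fork $z$, add the rooms $[z,0,1]$ and $[z,1,1]$. This makes $6n+5$ states. Define signed measures of total mass zero:

$$
D_z=[z,0,1]-[z,1,1],\qquad N_j=D_{s_j'}-D_{s_j},\qquad E=\langle1-b\rangle-[\langle0\rangle,0,1].
$$

Lemma B.1 and the identity $\rho-\gamma b=\lambda\rho$ give, for every policy,

$$
D_z(u)=0,\qquad D_z(y)=\lambda\rho\big(1-\gamma u(z)\big),\qquad E(u)=1-b,\qquad E(y)=0 .
$$

So only the option perceives $D_z$, and only the root perceives $E$.

**Step 2: The transitions.** Set

$$
\nu_i=\frac12E-\frac14\Big(\frac{\gamma\lambda}2\,c_i\,D_{\langle0\rangle}+\sum_jW_{ij}N_j\Big).
$$

The positive and negative parts of $\nu_i$ have equal mass, which is at most $\frac12+\frac14\big(|c_i|+2\sum_j|W_{ij}|\big)\le1$. Complete each part to a probability law by adding mass at $\langle0\rangle$. This yields $\mu_i^1$ and $\mu_i^0$ with $\mu_i^1-\mu_i^0=\nu_i$. The fork $s_i$ uses these two laws. The fork $s_i'$ uses $\mu_i^0$ for both actions.

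It follows that

$$
u(s_j)-u(s_j')=\gamma x_j\,\nu_j(u)=\frac{\lambda x_j}2. \tag{2}
$$

Hence $N_j(y)=\gamma\lambda^2\rho\,x_j/2$. Also $D_{\langle0\rangle}(y)=\lambda\rho$. Therefore $\Delta_i=-H\nu_i(y)=\kappa(c+Wx)_i$.

**Step 3: Learned termination.** Replace $\langle1-b\rangle$ by $\langle\delta(1-b)/2\rangle$. Consider each transition from a fork into a room $[z,k,1]$, and let $\alpha$ be that room's coefficient in Lemma B.1. Redirect the transition to $[z,0,1]$ with probability $\alpha/\gamma$, and to $[z,1,\delta/2]$ otherwise.

The function equal to $\delta u/2$ on the forks and to $\gamma\delta u(z)/2$ on the two rooms of $z$ solves the new root equation. It is therefore the new root cost $u'$. By Lemma B.1, $G\ge3/4>\delta$ in the first room and $G\le\delta/2$ in the second. Rule (1) sets $\beta=1$ in the first and $\beta=0$ in the second. The average value of $y$ on entry is then

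$$
\alpha\gamma u'(z)+(\gamma-\alpha)\frac\delta2,
$$

which is $\delta/2$ times its old value. The same holds at the sinks, so each $\Delta_i$ is multiplied by $\delta/2$. ∎

**Proof of Corollary 2.3.** Take $n=3$ and $\Delta_i=\frac{2\kappa}3(\frac12-x_{i-1})$, with indices modulo $3$. A deterministic policy has $x_i=x_{i-1}$ for some $i$. Its action at $s_i$ is then worse than the alternative by $\kappa/3$.

In an exact solution, $x_1<1/2$ implies $x_2=1$, then $x_3=0$, then $x_1=1$, which is a contradiction. The other cases are symmetric. So the only exact solution is $x^*=(\frac12,\frac12,\frac12)$.

The open cube is invariant under the flow. Suppose a trajectory in it converges to $\bar x$. If $\Delta_i(\bar x)>0$, then $x_i$ eventually increases, so $\bar x_i>0$. If also $\bar x_i<1$, then $\dot x_i$ has a positive limit, which is impossible. Thus $\bar x_i=1$. Likewise, $\Delta_i(\bar x)<0$ implies $\bar x_i=0$. So $\bar x$ is an exact solution, and $\bar x=x^*$.

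The Jacobian at $x^*$ has characteristic polynomial $\zeta^3+(2\kappa/3)^3\prod_ih_i(x^*)$. One root is negative, and two have positive real part. By the stable manifold theorem, the points that converge to $x^*$ lie in a countable union of $C^1$ curves, which has measure zero. ∎

**Proof of Corollary 2.4.** Take $\Delta_i=\frac{2\kappa}3(x_{i+1}-\frac12)$ for $i<n$, and start at $s_0=s_1$. The two instances have $\Delta_n=-\kappa/3$ and $\Delta_n=\kappa/3$. Backward induction forces $x\equiv0$ in the first and $x\equiv1$ in the second.

No law $\mu_i^0$ charges $\langle1-b\rangle$, so $x\equiv0$ gives $u(s_1)=0$. By (2), $x\equiv1$ gives $u(s_1)\ge\lambda/2$.

The instances differ only in the transitions out of $s_n$ and $s_n'$. An episode visits each layer $\{s_i,s_i'\}$ at most once. Every action at layer $i$ enters a room leading to layer $i+1$ with probability at most $1/3$. So, under any behavior, an episode reaches layer $n$ with probability at most $3^{-(n-1)}$.

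Couple the two runs of the learner until this happens. After $m$ episodes, their output laws differ by at most $m3^{-(n-1)}$ in total variation. Success in both instances requires a difference of at least $1/3$. ∎

### B.4 Proof of Theorem 3.1

**First rule.** Compute the flat optimal values $Q^*,V^*$ by linear programming. Make each option $\omega'$ greedy for $Q^*$ within $\mathcal A_{\omega'}$. At every state some option takes an optimal action, so $U=V^*$. Put $F=(1-\beta_{\omega'})\big(U-V^{lo}(\cdot,\omega')\big)$, which is nonnegative by Lemma B.2. Then

$$
V^{lo}(s,\omega',a)=Q^*(s,a)-\gamma\,\mathbb E_{s'}F(s').
$$

The chosen action is therefore within $\gamma\|F\|_\infty$ of the best one. Under fixed termination, this is at most $\lambda H$.

Under learned termination, set $\beta=1$ where $G>\delta$ and $\beta=0$ elsewhere. This satisfies (1), because $G$ does not depend on $\beta$. From $U-V^{lo}=G+\gamma\,\mathbb EF$ we get $\|F\|_\infty\le\delta+\gamma\|F\|_\infty$. Hence $\|F\|_\infty\le\delta H$.

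**Second rule.** Under fixed termination, make $\pi_{\omega'}$ optimal for the MDP with actions $\mathcal A_{\omega'}$ and discount $\lambda$. Then $V^{lo}(s,\omega',a)$ is that MDP's optimal action value plus the expected discounted exit reward. The latter lies in $[0,\rho H]$, so $\pi$ is a $\rho H$-solution. ∎

### B.5 Proof of Theorem 3.2

We use the following result of Deligkas et al. (2022, Definition 1 and Theorem 2.1). A Pure-Circuit instance is a possibly cyclic circuit in which each node is the output of exactly one gate. It is PPAD-hard to assign values in $\{0,1,\bot\}$ to the nodes so that all gates are satisfied, where the gates are of two types.

- **NOR:** the output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- **PURIFY:** at least one of the two outputs lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Step 1: The staircase.** Let $\sigma>0$ be a scale, chosen in Step 2. Put

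$$
L=\frac{16\sigma}\theta,\qquad M=\frac{33\sigma}\theta,\qquad t_0=0,\qquad t_j=\gamma^2t_{j-1}+\frac{\theta\sigma}2 .
$$

The sequence $t_j$ increases to $\theta\sigma/(2(1-\gamma^2))$. Since $32(1-\gamma^2)\le0.64\,\theta^2<\gamma^2\theta^2$, there is a first index $K$ with $\gamma^2t_K\ge L$. It depends only on $\gamma$ and $\theta$. By minimality, $2t_K<2L+\theta\sigma\le M$.

For an input law $Y$, the *inverter* $\mathrm{Inv}(Y)$ consists of forks $g_1,\dots,g_K$, with $g_0=\langle0\rangle$ and output $g_K$. At $g_j$, action $a$ leads to a room whose $\star$-law is $X_a$, where

$$
X_0=\tfrac12\langle2t_j\rangle+\tfrac12Y,\qquad X_1=g_{j-1}.
$$

All input laws will be supported on inverter outputs and $\langle0\rangle$. A root that plays $\star$ in every room and calls $\omega$ at every fork pays nothing until it reaches a sink of cost at most $M$. Hence $u\le M$ at all forks and rooms, for every option policy.

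**Step 2: One stair.** Write $p=Y(u)$ and $v=u(g_{j-1})$. We choose the rooms so that every $\eta$-solution has the following two properties.

- **(P1)** If $p\ge4\sigma$ and $v=0$, then action $1$ is forced at $g_j$, and $u(g_j)=0$.
- **(P2)** If $p\le\theta\sigma$ and $v\ge t_j-\theta\sigma/2$, then action $0$ is forced at $g_j$, and $u(g_j)\ge\gamma^2t_j$.

In both cases below, the room of action $0$ has $u=\gamma(t_j+p/2)$, and the room of action $1$ has $u\le\gamma v$. The stated values of $u(g_j)$ therefore follow once the action is forced.

*Case (a).* Use the rooms $[X_0,\lambda,M]$ and $[X_1,\lambda,1]$. Both have $\alpha=\rho/(1+\lambda)$. Choose $\sigma$ to solve the linear equation $\alpha\gamma\sigma=(\gamma-\alpha)(1-M)$, and call the common value $B$. Then $\sigma>0$ and $M<1$. We have $\alpha\ge\rho/2$ and

$$
\gamma-\alpha=\frac{\lambda(1-\gamma\lambda)}{1-\lambda^2}\ge\frac\lambda{1+\lambda}.
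$$

Together with $\gamma\ge0.99$, these give

$$
\frac1B=\frac1{\gamma-\alpha}+\frac{33}{\theta\alpha\gamma}<\frac1\lambda+\frac{70}{\theta\rho}.
$$

Thus $\eta/H<(1-\theta)B$. By Lemma B.1,

$$
q(g_j,0)-q(g_j,1)=\alpha\gamma\Big(t_j+\frac p2-v-\sigma\Big).
$$

This is at least $B$ under the hypotheses of (P1), and at most $-(1-\theta)B$ under those of (P2). In each case the claimed action is forced.

*Case (b).* Take $\sigma=\delta/(1+\theta)$, so that $M\le1/3$. Use the rooms $[X_0,0,1]$ and $[X_1,1,\gamma(t_j+\sigma)]$.

In the first room $G\ge2H/3>\delta$, so $\beta=1$ and $q(g_j,0)=\gamma^2(t_j+p/2)$. For the second room, Lemma B.1 gives $q(g_j,1)\le\gamma^2(t_j+\sigma)$, with equality if $\beta=0$ there.

Under the hypotheses of (P1), $q(g_j,0)-q(g_j,1)\ge\gamma^2\sigma$. Under those of (P2), the second room has

$$
G=\max\{0,\gamma(t_j+\sigma-v)\}\le\Big(1+\frac\theta2\Big)\sigma\le\Big(1-\frac\theta3\Big)\delta .
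$$

So $\beta=0$ there, and $q(g_j,1)-q(g_j,0)\ge\gamma^2(1-\theta/2)\sigma$. Both differences exceed $(1-2\theta)\delta\ge\eta/H$, so the claimed actions are forced.

This argument uses (1) only where $|G-\delta|\ge\theta\delta/3$. Hardness therefore persists if (1) is waived at all other states. With that relaxation and $\eta>0$, rational solutions exist by continuity, as they do in case (a).

**Step 3: The inverter.** Since $\gamma^2t_{j-1}=t_j-\theta\sigma/2$, induction on $j$ gives

$$
Y(u)\ge4\sigma\ \Rightarrow\ u(g_K)=0,\qquad\qquad Y(u)\le\theta\sigma\ \Rightarrow\ u(g_K)\ge L. \tag{3}
$$

These implications concern the values of one given solution, so they remain valid when inverters are wired in cycles.

**Step 4: The circuit.** Represent each circuit node by an inverter output $z$. Decode it as $0$ if $u(z)=0$, as $1$ if $u(z)\ge L$, and as $\bot$ otherwise.

A NOR gate with inputs $z,z'$ has output $\mathrm{Inv}(\frac12z+\frac12z')$. It is satisfied by (3), because $L/2\ge4\sigma$.

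A PURIFY gate with input $z$ has outputs

$$
\mathrm{Inv}\big(\mathrm{Inv}(z)\big)\qquad\text{and}\qquad \mathrm{Inv}\Big(\mathrm{Inv}\big(\tfrac\theta4z+(1-\tfrac\theta4)\langle0\rangle\big)\Big).
$$

By (3), the first decodes to $0$ if $u(z)=0$, and to $1$ if $u(z)\ge4\sigma$. The second decodes to $0$ if $u(z)\le4\sigma$, and to $1$ if $u(z)\ge L$. So at least one output always lies in $\{0,1\}$, and both outputs copy an input that lies in $\{0,1\}$.

The instance has $O(K)$ states per gate, and its rational data depend only on the fixed parameters. Given an $\eta$-solution, $u$ is computed by linear programming and decodes to a solution of the Pure-Circuit instance. This proves Theorem 3.2. ∎
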